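\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\K}{\mathbf K}
\newcommand{\B}{\mathbf B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\title{Exploiting Local Sign Symmetries in Sums of Rational Functions:\\ A Classification of the Convergent Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

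\begin{document}
\maketitle

\begin{abstract}
We study sum of squares (SOS) relaxations for minimizing a sum of rational functions in which each summand is certified using only its own variables and is block-diagonalized by its own sign symmetries. Assuming Archimedean local constraints and locally positive denominators, we determine all patterns of variables and symmetries for which the resulting hierarchy converges on every instance. A running intersection property is sufficient. In contrast with correlative sparsity, it is not necessary: the convergent patterns are exactly those glued from single summands and from two further kinds of pieces. One kind is an infinite family, and the other comes from the fact that every permutation of $\Z_2^2$ is affine. The criterion can be checked in polynomial time, and it also characterizes when the corresponding sparse Positivstellensatz holds. As an application, we obtain convergent relaxations with small blocks for sums of generalized Rayleigh quotients whose off-diagonal entries lie on single edges or triangles of a graph with no $K_5$ minor.
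\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{srfo}
\rho\coloneqq\inf_{\bx\in\K}\ \sum_{i=1}^N\frac{p_i(\bx)}{q_i(\bx)},\qquad
\K\coloneqq\{\bx\in\RR^n\mid g_j(\bx)\ge0,\ j=1,\ldots,m\},\tag{SRFO}
\end{equation}
with polynomial data, compact $\K$ and positive denominators. Bugarin, Henrion and Lasserre \cite{BHL} gave a convergent hierarchy of semidefinite programming (SDP) relaxations for \eqref{srfo} with one positivity certificate for each summand. Its cost is governed by the sizes of these certificates.

A certificate splits into blocks when its data are invariant under sign changes of the variables. The usual results of this kind use a group that leaves the whole problem invariant \cite{TSSOS,CSTSSOS,STS}. A sum, however, may have no symmetry even though each summand has many. Guo, Wang and Zheng \cite{GWZ} discovered that such local symmetries can be used. In their hierarchy, $N-1$ summands keep their own sign symmetries, while the remaining one keeps only those of the whole problem. The largest block is therefore no smaller than under the global symmetries. When they add correlative sparsity, they use the global symmetries for all summands.

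This leaves the question of when \emph{every} summand can keep its own variables and its own symmetries. Without symmetries the answer is classical. The running intersection property (RIP) guarantees convergence \cite{Las,GNS,BHL}, and by Vorob'ev's theorem \cite{Vor} it is also necessary for all consistent marginals to admit a joint distribution. We show that with sign symmetries the answer is different, and we determine it completely.

The finite problem underlying our result concerns cycle polytopes of binary matroids. Barahona and Gr\"otschel \cite{BG}, building on Seymour \cite{Sey}, characterized when such a polytope is described by the cycle inequalities; see \cite{GLPT} for SDP relaxations. The smallest members of our two exceptional kinds correspond to the matroids $M(K_4)$ and $M^*(K_{3,3})$, whose polytopes are covered by \cite{BG}. Douthitt and Oxley \cite{DO} characterized the matroids glued from full projective geometries, which correspond to the RIP. To our knowledge, the classification below is new, also in its finite form.

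\vskip5pt
\noindent{\bf Contributions.} The following results hold under Assumption \ref{ass}, which requires Archimedean local constraints and denominators that are positive on the local feasible sets.
\begin{enumerate}
\item We formulate a hierarchy in which each summand uses its own variables and sign symmetries. We prove that it converges for all instances with a given pattern if and only if the pattern is glued from three explicit kinds of elementary patterns (Theorem \ref{main}). The same condition characterizes the corresponding sparse Positivstellensatz (Corollary \ref{psatz}), and it can be tested in polynomial time (Proposition \ref{algo}).
\item We consider sums of real generalized Rayleigh quotients, each having off-diagonal entries only on one edge or triangle of a graph. We give a hierarchy whose blocks at a fixed order $k$ have size $O(n^{\lfloor k/2\rfloor})$ instead of $\Theta(n^k)$. It converges for all such sums if and only if the graph has no $K_5$ minor (Theorem \ref{rayleigh}).
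\end{enumerate}

Section \ref{sec:pre} introduces patterns and the relaxations. Section \ref{sec:main} states the classification and reduces it to a finite problem, which is solved in Section \ref{sec:class}. Section \ref{sec:app} contains the application.

\section{Notation and Preliminaries}\label{sec:pre}
Let $[n]\coloneqq\{1,\ldots,n\}$. For $I\subseteq[n]$, let $\bx(I)\coloneqq(x_j)_{j\in I}$, and let $\Z_2^I$ be the space of vectors in $\Z_2^n$ supported in $I$. A vector $r\in\Z_2^n$ acts on $\RR^n$ by $r\cdot\bx\coloneqq((-1)^{r_j}x_j)_j$. The \emph{parity} of a monomial $\bx^\alpha$ is $\alpha\bmod2$. Spans are written $\langle\cdot\rangle$ and annihilators $V^\perp$. We often use the fact that a vector space is not the union of two proper subspaces.

\subsection{Types and patterns}
\begin{definition}
A \emph{type} is a pair $P=(I,V)$, where $I\subseteq[n]$ and $V$ is a subspace of $\Z_2^I$. A function \emph{has type $P$} if it depends only on $\bx(I)$ and is invariant under $V^\perp$. A \emph{pattern} is a finite unordered list $\cP$ of types $P_i=(I_i,V_i)$.
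\end{definition}
Thus a polynomial has type $P$ if and only if its monomials involve only $\bx(I)$ and have parities in $V$. Types are ordered by componentwise inclusion, with
\[
P\vee P'=(I\cup I',V+V'),\qquad P\wedge P'=(I\cap I',V\cap V').
\]
A function of type $P$ also has every type $P'\ge P$.

Let $\Sigma[P]$ consist of the sums of squares of polynomials in $\bx(I)$, each of which has all its parities in one coset of $V$. For a list $\bg=(g_j)$ of polynomials of type $P$, let
\[
Q_k(\bg,P)\coloneqq\Big\{\sigma_0+\sum_j\sigma_jg_j\ \Big|\ \sigma_0,\sigma_j\in\Sigma[P],\ \deg\sigma_0,\deg(\sigma_jg_j)\le2k\Big\}.
\]
The Gram matrices have one block for each coset of $V$, of size at most
\begin{equation}\label{block}
|V|\binom{|I|+\lfloor k/2\rfloor}{\lfloor k/2\rfloor}.
\end{equation}
We call $\bg$ \emph{Archimedean} if the quadratic module that it generates in $\RR[\bx(I)]$ contains $M-\|\bx(I)\|^2$ for some $M$.

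\begin{theorem}[\cite{Put}, {\cite[Theorem 6.11]{TSSOS}}]\label{putinar}
Let $f$ and $\bg$ have type $P$, and let $\bg$ be Archimedean. If the polynomial $f$ is positive wherever all $g_j$ are nonnegative, then $f\in Q_k(\bg,P)$ for some $k$.
\end{theorem}
This follows by averaging a Putinar certificate over $V^\perp$.

\subsection{Locally adapted SDP relaxations}
Fix a pattern $\cP=(P_1,\ldots,P_N)$ with $\bigcup_iI_i=[n]$.
\begin{assumption}\label{ass}
The set $\K$ is nonempty, and $[m]=\bigcup_iJ_i$, where for each $i\in[N]$:
(i) $p_i$, $q_i$ and the members of $\bg_i\coloneqq(g_j)_{j\in J_i}$ have type $P_i$;
(ii) $\bg_i$ is Archimedean in $\bx(I_i)$;
(iii) $q_i>0$ on $\K_i\coloneqq\{\bx(I_i)\mid g_j\ge0,\ j\in J_i\}$.
\end{assumption}
Following the dual viewpoint of \cite{GWZ}, we bound each ratio from below by a polynomial:
\begin{equation}\label{ld}
\rho_k\coloneqq\left\{
\begin{aligned}
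\sup_{c,h_i}\ \ &c\\
\text{s.t.}\ \ &h_1+\cdots+h_N=c,\\
&p_i-h_iq_i\in Q_k(\bg_i,P_i),\quad i\in[N],\\
&h_i\in\RR[\bx]\text{ has type }P_i,\quad\deg(h_iq_i)\le2k,\quad i\in[N].
\end{aligned}\right.\tag{LD$k$}
\end{equation}
Clearly $\rho_k\le\rho_{k+1}\le\rho$. Up to degree conventions, both sign symmetry adapted hierarchies of \cite{GWZ} are special cases. The first has $I_i=[n]$ and $V_i\subseteq V_1$ for all $i$. The second has sets $I_i$ with the RIP and $V_i=V\cap\Z_2^{I_i}$ for a single subspace $V$.

\begin{example}
The minimum of $x_1x_2+x_2x_3+x_1x_3$ on the unit ball is $-1/2$. Take $I_i=[3]$, and let $V_i$ be spanned by the parity of the $i$-th term. The equation $\sum h_i=c$ forces each $h_i$ to be even in every variable. Hence $h_i\le-1/3$ at $(1,1,1)/\sqrt3$, and $\rho_k\le-1$ for all $k$.
\end{example}

\section{The convergent patterns}\label{sec:main}
In this section, we state the classification and prove all of it except for one implication, which is purely finite.

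\subsection{The main theorem}
\begin{definition}
A pattern is \emph{elementary} if all its members have the same set $I$ and one of the following holds for some subspace $X\subseteq\Z_2^I$.
\begin{enumerate}
\item[(E0)] There is only one member.
\item[(E1)] The $V_i$ are all the linear hyperplanes of $X$ that avoid a given affine subspace of $X$. This affine subspace does not contain $0$ and has codimension at least three.
\item[(E2)] The $V_i$ are the preimages, under a linear surjection $X\to\Z_2^2\times\Z_2^2$, of the graphs of the six invertible linear maps of $\Z_2^2$.
\end{enumerate}
The \emph{constructible} patterns are those obtained from elementary ones by the following operations.
\begin{enumerate}
\item[(R)] Add or delete a member that lies below another member.
\item[(G)] Concatenate two patterns $\cP',\cP''$ with joins $P',P''$, provided that $P'\wedge P''$ lies below a member of $\cP'$ and below a member of $\cP''$.
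\end{enumerate}
\end{definition}
In particular, (E0) and (G) produce every pattern with the following RIP: for each $i\ge2$ there is $j<i$ such that
\begin{equation}\label{rip}
P_i\wedge(P_1\vee\cdots\vee P_{i-1})\le P_j.
\end{equation}
Both patterns used in \cite{GWZ} satisfy \eqref{rip}.

We next describe the finite problem. Let $E$ be a finite-dimensional vector space over $\Z_2$, with dual $E^*$. A function $f\colon E^*\to\RR$ has an expansion $f(s)=\sum_{a\in E}\hat f(a)(-1)^{s(a)}$, and its \emph{spectrum} is the support of $\hat f$. For $0\in S\subseteq E$, let $\cC(S)$ be the polyhedral cone of nonnegative functions with spectrum in $S$. If $L$ is a subspace, then $\cC(L)$ is generated by the indicators of the cosets of $L^\perp$, and each of these has spectrum exactly $L$.

\begin{definition}
A family of subspaces $(L_i)$ of $E$ is \emph{exact} if $\cC(\bigcup_iL_i)=\sum_i\cC(L_i)$. A set $S\ni0$ is \emph{exact} if the family of all subspaces contained in $S$ is exact.
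\end{definition}
Exactness does not depend on the ambient space. To a type $P=(I,V)$ we attach the subspace $L(P)\coloneqq V\oplus\Z_2^I$ of $\Z_2^n\oplus\Z_2^n$. The map $L$ is an order embedding that sends joins to sums and meets to intersections.

\begin{theorem}\label{main}
For a pattern $\cP$ with $\bigcup_iI_i=[n]$, the following are equivalent.
\begin{enumerate}
\item[\upshape(a)] $\rho_k\nearrow\rho$ for every instance of \eqref{srfo} that satisfies Assumption \ref{ass}.
\item[\upshape(b)] $\rho_k\nearrow\rho$ for every such instance with $q_i=1$ and $\bg_i=(4n-\|\bx(I_i)\|^2)$ for all $i$.
\item[\upshape(c)] The family $(L(P_i))_{i\in[N]}$ is exact.
\item[\upshape(d)] $\cP$ is constructible.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{psatz}
Such a pattern is constructible if and only if the following holds for all data satisfying Assumption \ref{ass} with $q_i=1$: if $\sum_ip_i>0$ on $\K$, then $\sum_ip_i\in\sum_iQ_k(\bg_i,P_i)$ for some $k$.
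\end{corollary}
\begin{proof}
When $q_i=1$ and $2k\ge\max_i\deg p_i$, a number $c$ is feasible for \eqref{ld} if and only if $\sum_ip_i-c\in\sum_iQ_k(\bg_i,P_i)$. Apply Theorem \ref{main}.
\end{proof}

\begin{example}
Let $n=3$ and $I_i=[3]$. Suppose that the $i$-th summand is even in $x_i$ for $i=1,2,3$, and that a fourth summand is invariant under $\bx\mapsto-\bx$. The four spaces $V_i$ are the planes avoiding $(1,1,1)$. The pattern is of kind (E1), so the hierarchy always converges, although no ordering satisfies \eqref{rip}. Without the fourth member, convergence fails for some data. Indeed, $V_4$ lies in $V_1\cup V_2\cup V_3$ but in none of these three spaces, which Lemma \ref{minors}(i) below forbids.
\end{example}

The implication (a)$\Rightarrow$(b) is trivial. We now prove (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a). The implication (c)$\Rightarrow$(d) is proved in Section \ref{sec:class}.

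\subsection{Convergence implies exactness}
\begin{proof}[Proof of Theorem \ref{main}, {\upshape(b)$\Rightarrow$(c)}]
Identify $(s,t)\in\Z_2^n\oplus\Z_2^n$ with the point $x_j=(-1)^{s_j}2^{t_j}$ of $\Omega\coloneqq\{\pm1,\pm2\}^n\subseteq\K$. A function on $\Omega$ has type $P$ if and only if its spectrum lies in $L(P)$. By interpolation and averaging, it is then the restriction of a polynomial of type $P$.

Suppose that (c) fails. Then there are polynomials $f_i$ of type $P_i$ such that $f\coloneqq\sum f_i$ is nonnegative on $\Omega$, but $f|_\Omega$ is not in $\cC\coloneqq\sum_i\cC(L(P_i))$. As $\cC$ is closed, $f|_\Omega+2\eta\notin\cC$ for some $\eta>0$. Put
\[
p_i\coloneqq f_i+\lambda\sum_{j\in I_i}(x_j^2-1)^2(x_j^2-4)^2.
\]
By compactness, $\rho\ge-\eta$ when $\lambda$ is large. If $(c,h_i)$ is feasible for \eqref{ld}, then $f|_\Omega-c=\sum_i(p_i-h_i)|_\Omega\in\cC$. Since $\cC$ contains the nonnegative constants, $c<-2\eta$. So (b) fails.
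\end{proof}

\subsection{Constructible patterns converge}
The \emph{density} of a subset of $E$ is its cardinality divided by $|E|$.
\begin{definition}
A set $S$ with $0\in S\subseteq E$ is \emph{basic} if it has one of the following forms.
\begin{enumerate}
\item[(B0)] $S=E$.
\item[(B1)] $E\setminus S=p+W$ is an affine subspace of codimension at least three.
\item[(B2)] $S=\pi^{-1}(\Delta\cup\{0\})$, where $\pi\colon E\to\Z_2^2\times\Z_2^2$ is a linear surjection with kernel $W$, and $\Delta\coloneqq\{(u,v)\mid u\ne0,\ v\ne0\}$.
\end{enumerate}
\end{definition}
The complement has density at most $1/8$ in the first two cases and $3/8$ in the third. The nine points of $\Delta$ form a $3\times3$ grid. Its rows and columns are the graphs of the even and of the odd permutations of $\Z_2^2\setminus\{0\}$, respectively. The three points of a row or column sum to zero. Two points of $\Delta$ are \emph{collinear} if they share a row or column; otherwise their sum is outside $\Delta\cup\{0\}$.

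The maximal subspaces of $S$ are the hyperplanes avoiding $p+W$ in case (B1), and the preimages of the six graphs in case (B2). These are the families in (E1) and (E2).

\begin{lemma}\label{basic}
The maximal subspaces of a basic set form an exact family.
\end{lemma}
\begin{proof}
Case (B0) is trivial. Otherwise let $f\in\cC(S)$. Since $S+W=S$, the product of $f$ with the indicator of a coset of $W^\perp$ is again in $\cC(S)$. After a translation, we may thus assume that $f$ is supported on $W^\perp$.

In case (B1), $\hat f(p)=0$ says that $f$ has the same mass on $\{s(p)=0\}$ as on $\{s(p)=1\}$. So $f$ is a nonnegative combination of indicators of pairs $\{s,s'\}\subseteq W^\perp$ with $(s+s')(p)=1$. The spectrum of such an indicator is the hyperplane $\ker(s+s')$, which avoids $p+W$.

In case (B2), identify $W^\perp$ with $\Z_2^2\times\Z_2^2$ and view $f$ as a $4\times4$ matrix. The vanishing of $\hat f$ outside $S$ says that all row sums are equal and all column sums are equal. By Birkhoff's theorem, $f$ is a nonnegative combination of permutation matrices. The affine group of $\Z_2^2$ has order $24$, so every permutation is affine. Each permutation matrix is therefore the indicator of a coset of the graph of an invertible linear map, and its spectrum is one of the six maximal subspaces.
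\end{proof}

Let $\B=[-M,M]^n$, and let $f_i$ be continuous functions of type $P_i$ on $\B$. We say that $(f_i)$ \emph{splits} if there are continuous functions $h_i$ of type $P_i$ with $\sum_ih_i=0$ and $h_i<f_i$ on $\B$.

\begin{lemma}\label{orbit}
Suppose that all $I_i$ are equal, and that $f\coloneqq\sum_if_i$ has minimum $\eta>0$ on $\B$. If the function $s\mapsto f(s\cdot\bx)-\eta$ belongs to $\sum_i\cC(V_i)$ for every $\bx\in\B$, then $(f_i)$ splits.
\end{lemma}
\begin{proof}
We may discard the unused variables. Fix $\bx$ and write $f(s\cdot\bx)-\eta=\sum_i\psi_i(s)$ with $\psi_i\in\cC(V_i)$. After averaging over the stabilizer of $\bx$, the $\psi_i$ become functions on the orbit of $\bx$. On this orbit, the functions $h_i\coloneqq f_i-\psi_i-\eta/N$ have type $P_i$, sum to zero and satisfy $h_i<f_i$. Extend them as locally constant functions to a small invariant neighborhood of the orbit, on which these properties persist. Finitely many such neighborhoods cover $\B$. Combine the local solutions by a subordinate partition of unity, averaged over $\Z_2^n$ so that it is even in every variable.
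\end{proof}

The gluing step below adapts the partial minimization argument of \cite{GNS}.

\begin{proposition}\label{split}
If $\cP$ is constructible and $\sum_if_i>0$ on $\B$, then $(f_i)$ splits.
\end{proposition}
\begin{proof}
For elementary patterns this follows from Lemmas \ref{basic} and \ref{orbit}, since $s\mapsto f_i(s\cdot\bx)$ has spectrum in $V_i$. Operation (R) preserves the assertion. Indeed, a function of the smaller type can be moved to the larger member, and a small positive constant can be moved back.

For (G), let $P'=(I',V')$ and $P''=(I'',V'')$, and let $f'$ and $f''$ be the sums of the $f_i$ over $\cP'$ and $\cP''$. Put $P_0=(I_0,V_0)\coloneqq P'\wedge P''$ and
\[
\phi(\bx)\coloneqq\min\{f'(\bz)\mid\bz\in\B,\ \bz(I_0)=(r\cdot\bx)(I_0)\text{ for some }r\in V_0^\perp\}.
\]
Then $\phi$ is continuous, has type $P_0$, and satisfies $\phi\le f'$. Let $\bz$ and $r$ attain the minimum. Since $V_0^\perp=V'^\perp+V''^\perp$, we can write $r=r'+r''$ accordingly. The points $r'\cdot\bz$ and $r''\cdot\bx$ agree on $I_0$. So some $\bw\in\B$ agrees with the first on $I'$ and with the second on $I''$, and
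\[
\phi(\bx)+f''(\bx)=f'(\bw)+f''(\bw)>0.
\]
For small $\eta>0$, both $f'-(\phi-\eta)$ and $f''+(\phi-\eta)$ are positive. Move $\phi-\eta$ from a member of $\cP'$ above $P_0$ to a member of $\cP''$ above $P_0$, and split the two tuples separately.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, {\upshape(d)$\Rightarrow$(a)}]
Let $c<\rho$. Choose $M$ such that $\K_i\subseteq[-M,M]^{I_i}$ and $\delta>0$ such that $q_i\ge\delta$ on $\K_i$, for all $i$. The functions
\begin{equation}\label{penalty}
f_i\coloneqq\frac{p_i}{\max\{q_i,\delta\}}+\lambda\sum_{j\in J_i}\max\{-g_j,0\}-\frac cN
\end{equation}
are continuous and have type $P_i$. By compactness, their sum is positive on $\B$ when $\lambda$ is large. By Proposition \ref{split} they split, with functions $h_i$.

The tensor product Bernstein operators on $\B$ are linear, commute with sign changes and introduce no new variables. Applying one of sufficiently high degree, we may assume that the $h_i$ are polynomials. Then $\tilde h_i\coloneqq h_i+c/N$ satisfy $\sum_i\tilde h_i=c$ and $p_i-\tilde h_iq_i>0$ on $\K_i$. Theorem \ref{putinar} gives $\rho_k\ge c$ for large $k$.
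\end{proof}

\section{The structure of exact families}\label{sec:class}
In this section, we prove (c)$\Rightarrow$(d). Throughout, $0\in S\subseteq E$ and $A\coloneqq E\setminus S$. A \emph{separation} of $S$ is a pair of proper subspaces whose union contains $S$. As in matroid theory, $S$ is \emph{round} if it has no separation. We show that round exact sets are basic, and that other exact sets spanning $E$ can be cut along a subspace contained in $S$.

\subsection{Restrictions, quotients and obstructions}
For $e\in S\setminus\{0\}$, let $S/e$ be the image of $S$ in $E/\langle e\rangle$. The preimage in $E$ of its complement is
\[
A_e\coloneqq A\cap(A+e).
\]
Call $y\colon S\to\RR$ \emph{representable on} $T\subseteq S$ if there is a nonnegative measure $\mu$ on $E^*$ with $y(a)=\int(-1)^{s(a)}\,\mathrm d\mu(s)$ for all $a\in T$. By polyhedral duality, $S$ is exact if and only if every $y$ that is representable on each subspace contained in $S$ is representable on $S$.

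\begin{lemma}\label{minors}
Let $(L_i)$ be an exact family with union $S$.
\begin{enumerate}
\item[\upshape(i)] The set $S$ is exact, and every subspace contained in $S$ lies in some $L_i$.
\item[\upshape(ii)] For every subspace $F$, the family $(L_i\cap F)$ and the set $S\cap F$ are exact.
\item[\upshape(iii)] For every $e\in S\setminus\{0\}$, the set $S/e$ is exact.
\end{enumerate}
\end{lemma}
\begin{proof}
(i). The first claim is immediate. If $L\subseteq S$, the indicator of $L^\perp$ is a nonnegative combination of indicators of cosets of the $L_i^\perp$. One of these cosets lies in $L^\perp$, so $L\subseteq L_i$ for some $i$.

(ii). Averaging over translations by $F^\perp$ preserves nonnegativity and deletes the Fourier coefficients outside $F$. Apply this to a decomposition of $f\in\cC(S\cap F)$.

(iii). Let $y$ be representable on each subspace of $S/e$. Its pullback is representable on each subspace of $S$, and hence on $S$ by some $\mu$. The pullback has the same value at $e$ as at $0$. So $\mu$ is supported on $\langle e\rangle^\perp=(E/\langle e\rangle)^*$ and represents $y$.
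\end{proof}

A \emph{line of $A$} is a two-dimensional subspace whose three nonzero elements lie in $A$. The obstructions below are versions of the cycle and pentagonal inequalities for cuts \cite{DL}.

\begin{lemma}\label{obs}
Let $S$ be exact.
\begin{enumerate}
\item[\upshape(i)] Let $U_1,U_2$ be subspaces spanned by elements of $S$. If $S\cap(U_1+U_2)\subseteq U_1\cup U_2$ and $S\cap U_1\cap U_2=\{0\}$, then $U_1\cap U_2=\{0\}$.
\item[\upshape(ii)] If $u,v,u',v'\in S$ sum to zero, then one of $u+v$, $u+u'$, $u+v'$ lies in $S$. In particular, every coset of a line of $A$ meets $A$.
\item[\upshape(iii)] There is no subspace $F$ with a basis $a_1,\ldots,a_4$ such that $\{a_1,a_2,a_3\}\subseteq A\cap F\subseteq\{a_1,\ldots,a_5\}$, where $a_5\coloneqq a_1+\cdots+a_4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i). By Lemma \ref{minors}(ii), assume $E=U_1+U_2$. Suppose that $s_0\in E^*$ is nonzero on $U_1\cap U_2$. Put $y=1$ on $S\cap U_1$ and $y(a)=(-1)^{s_0(a)}$ on $S\cap U_2$. Each subspace of $S$ lies in $U_1$ or $U_2$, so $y$ is representable on it. A measure representing $y$ on $S$ has mass one. It is supported on functionals that vanish on $U_1$ and agree with $s_0$ on $U_2$, and there are none.

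(ii). Otherwise the four elements are distinct and nonzero. They span a three-dimensional space whose other nonzero elements are the three sums. This contradicts (i) for $U_1=\langle u,v\rangle$ and $U_2=\langle u',v'\rangle$.

(iii). Assume $E=F$. Define $s_1,\ldots,s_5\in E^*$ by $s_i(a_j)=1$ for $j\ne i$ and $s_i(a_i)=0$. Their only linear relation is $\sum_is_i=0$. Let $f$ equal $3$ at $0$, equal $1$ at each $s_i$, and vanish elsewhere. Each $\hat f(a_j)$ is proportional to $3+1-4=0$, so $f\in\cC(S)$.

By exactness, the support of $f$ contains a coset through $s_1$ whose indicator has spectrum in $S$. No four points of the support sum to zero, so this coset is $\{s_1\}$, $\{s_1,0\}$ or $\{s_1,s_j\}$. Its spectrum contains $a_1$ in the first two cases, and $a_2$ or $a_3$ in the third. This is a contradiction.
\end{proof}

\subsection{Round exact sets}
\begin{proposition}\label{round}
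Every round exact set is basic.
\end{proposition}
\begin{proof}
We use induction on $\dim E$, the case $E=\{0\}$ being trivial. For each $e\in S\setminus\{0\}$, the set $S/e$ is round and exact, and hence basic.

\medskip\noindent\emph{Case 1: some $S/e$ has the form {\upshape(B2)}.}
Then there is a surjection $\pi\colon E\to\Z_2^2\times\Z_2^2$ with kernel $W\ni e$ such that
\[
S\cup(S+e)=\pi^{-1}(\Delta\cup\{0\}).
\]
Let $T_d\coloneqq S\cap\pi^{-1}(d)$, and write $T_{ij}$ when $d$ is the point of $\Delta$ in row $i$ and column $j$. For $d\in\Delta\cup\{0\}$ we have $|T_d|\ge|W|/2$, with equality only if $T_d$ and $T_d+e$ are disjoint. Call $d\in\Delta$, or $T_d$, \emph{large} if $|T_d|>|W|/2$ and \emph{full} if $|T_d|=|W|$. We use two facts.

First, let $\{d,d_1,d_2\}$ and $\{d,d_3,d_4\}$ be the row and column through $d$. Since $d_1+d_3$ and $d_1+d_4$ lie outside $\Delta\cup\{0\}$, Lemma \ref{obs}(ii) gives
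\begin{equation}\label{chord}
(T_{d_1}+T_{d_2})\cap(T_{d_3}+T_{d_4})\subseteq T_d.
\end{equation}
If $d_1$ or $d_2$ is large, then $T_{d_1}+T_{d_2}=\pi^{-1}(d)$ by the pigeonhole principle, and likewise for $d_3,d_4$. Thus $d$ is full whenever its row and its column each contain another large point.

Second, let $z\in T_d$ with $d\in\Delta$. We count $A_z$ over the eight cosets $\{v,v+d\}$. One coset misses $\Delta\cup\{0\}$. Four cosets contain exactly one point of $\Delta\cup\{0\}$, namely a point of $\Delta$ not collinear with $d$. The other three are $\{0,d\}$, $\{d_1,d_2\}$ and $\{d_3,d_4\}$. Hence
\begin{equation}\label{count}
\frac{8|A_z|}{|E|}=1+\sum_{\substack{v\in\Delta\text{ not}\\\text{collinear with }d}}\Big(1-\frac{|T_v|}{|W|}\Big)+\sum_{v\in\{0,d_1,d_3\}}\Big(1-\frac{|T_v\cup(T_{v+d}+z)|}{|W|}\Big).
\end{equation}
The last sum is at most $3/2$. As $S/z$ is basic, the value of \eqref{count} is $1$ or $3$.

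Suppose that all large points lie in one row or column, say in the first row. For any $z\in T_{11}$, the first sum in \eqref{count} is $2$, so the second vanishes. The sets $T_{21}$ and $T_{31}+z$ therefore cover a fiber, and having size $|W|/2$, they are disjoint. Pick $u\in T_{21}$ and $v\in T_{31}$. As $z$ was arbitrary, $u+v\notin S$, and so $u+v+e\in S$. Also $u+e,v+e\notin S$. The elements $e,u,v,u+v+e$ contradict Lemma \ref{obs}(ii).

So two non-collinear points are large, say $T_{12}$ and $T_{21}$. By the first fact, $T_{11}$ and $T_{22}$ are full, and then so are $T_{12}$ and $T_{21}$. For $z\in T_{33}$, the value of \eqref{count} is at most $5/2$ and hence is $1$. Thus $T_{13}\cup(T_{23}+z)$ is a whole fiber. By \eqref{chord}, $T_{23}+z\subseteq T_{13}$, so $T_{13}$ is full. In the same way $T_{23}$, $T_{31}$ and $T_{32}$ are full, and then so is $T_{33}$. Finally, let $w\in W$, $u\in T_{11}$ and $v\in T_{22}$. Lemma \ref{obs}(ii), applied to $u,u+w,v,v+w$, gives $w\in S$. Therefore $S$ has the form (B2).

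\medskip
In the remaining cases we may assume the following:
\begin{equation}\label{affine}
\text{for }e\in S\setminus\{0\},\ A_e\text{ is empty or an affine subspace of density at most }1/8.
\end{equation}

\noindent\emph{Case 2: $A$ has no line.}
If $A$ is empty or an affine subspace, then $S$ is basic. Indeed, the complement of an affine subspace of codimension one or two that avoids $0$ lies in a union of two hyperplanes, which roundness excludes. Suppose that $A$ is neither.

For distinct $a,b\in A$ we have $a+b\in S$. Call $[a,b]\coloneqq A_{a+b}$ a \emph{block}. It is an affine subspace through $a$ and $b$, and it contains every affine subspace of $A$ through $a$ and $b$. So distinct blocks share at most one point.

Take any block $[a,b]$ and any $c\in A\setminus[a,b]$. Then $a+b+c\notin A$, the space $H\coloneqq\langle a,b,c\rangle$ has dimension three, and $A\cap H=\{a,b,c\}$. Let $D\coloneqq\{0,a+b,b+c,a+c\}$. Two points of $A$ in the same coset of $H$ differ by an element of $D\cup\{a+b+c\}$.

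Each coset other than $H$ contains two points of $A$ that differ by a nonzero element of $D$. Otherwise its intersection with $A$ would lie in a set $\{x,x+a+b+c\}$, contrary to Lemma \ref{obs}(iii). A further point of $A$ in this coset cannot differ from both of them by $a+b+c$, so it is congruent to them modulo $D$. Thus $A$ meets every coset of $H$, and
\begin{equation}\label{triangle}
A=[a,b]\cup[b,c]\cup[a,c].
\end{equation}

The images of these three blocks in $E/H$ are subspaces. They are proper: each block has two points in $H$, so a block mapping onto $E/H$ would have density at least $1/4$. Hence no two of the three blocks cover $A$. In particular $[a,b]\ne\{a,b\}$, and so every block has more than two points. Choose $b'\in[a,b]\setminus\{a,b\}$. The block $[c,b']$ meets $[a,b]$ only in $b'$, and it meets $[b,c]$ and $[a,c]$ only in $c$. By \eqref{triangle} it has two points, a contradiction.

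\medskip\noindent\emph{Case 3: $A$ has a line.}
Let $\ell$ be any line of $A$. For a nonzero coset $x\in E/\ell$, put $A^x\coloneqq A\cap x$. We first show that $|A^x|=1$.

Lemma \ref{obs}(ii) gives $|A^x|\ge1$. No set $A_e$ contains the three nonzero points of a line, because an affine subspace containing them contains $0$. This excludes $|A^x|=3$, on taking for $e$ the remaining point of $x$. Suppose that $|A^x|=4$. Then all seven nonzero points of $H\coloneqq\ell\cup x$ lie in $A$. Choose $e\in S\setminus\{0\}$, and color $t\in H\setminus\{0\}$ according to whether $e+t\in S$. Every two-coloring of the Fano plane has a monochromatic line. Such a line either has its nonzero points in $A_e$ or has a coset inside $S$, and both are impossible.

It remains to exclude $|A^x|=2$. In that case, call the difference of the two points the \emph{direction} of $x$. Write $\ell=\{0,a,b,c\}$, where $a$ is this direction, and $S\cap x=\{e,e+a\}$. Both $A_e$ and $A_{e+a}$ contain $b$ and $c$. By \eqref{affine} they are invariant under translation by $a$, and therefore they coincide. Let $y\notin\{0,x\}$ be a coset. If $y$ meets $A_e$, it has direction $a$. Otherwise
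\begin{equation}\label{sumin}
A^y+A^{x+y}\subseteq A^x,
\end{equation}
and again two points of $A^y$ can differ only by $a$. Thus, for every line of $A$, all nonzero cosets with two points of $A$ have the same direction.

By \eqref{affine}, some coset $y$ misses $A_e$, and $y\notin\{0,x\}$. Take $u\in A^y$ and $v\in A^{x+y}$. By \eqref{sumin}, $\ell'\coloneqq\langle a,u+v\rangle$ is a line of $A$. Its coset containing $b,c$ has direction $a$, while its coset containing $u,v$ has direction $u+v\ne a$. This contradiction proves $|A^x|=1$.

This holds for every line of $A$, so distinct lines of $A$ meet only in $0$. Fix $\ell$ and write $A^x=\{\varphi(x)\}$. Give each two-dimensional subspace $\langle x,y\rangle$ of $E/\ell$ the \emph{label}
\[
\varphi(x)+\varphi(y)+\varphi(x+y)\in\ell.
\]
For $t\in\ell\setminus\{0\}$ and $x\ne0$, let $e\coloneqq t+\varphi(x)\in S$. Then $A_e$ contains $t$ and $\varphi(x)$, and for $y\notin\{0,x\}$ it contains $\varphi(y)$ exactly when $\langle x,y\rangle$ has label $t$. If all two-dimensional subspaces through $x$ had label $t$, then $A_e$ would meet every coset of $\ell$, contrary to \eqref{affine}. This excludes $\dim(E/\ell)=1$, and it forces the label to be $0$ when $\dim(E/\ell)=2$. In the latter case $A$ consists of the nonzero points of two complementary lines, so $S$ has the form (B2). Roundness excludes $E=\ell$.

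Finally, let $\dim(E/\ell)\ge3$, and let $Y\subseteq E/\ell$ have dimension three. It has seven two-dimensional subspaces and there are four labels. So two of them have the same label $t$, and they share some $x\ne0$. We have $t\ne0$, since otherwise two lines of $A$ would meet in $\varphi(x)$. With $e=t+\varphi(x)$, the image of $A_e$ in $E/\ell$ is a subspace containing both of them, and hence $Y$. For distinct nonzero $y,y'\in Y$, the affine space $A_e$ then contains $t+\varphi(y)+\varphi(y')$, which must be $\varphi(y+y')$. So all labels in $Y$ equal $t$. Any two of the two-dimensional subspaces through a fixed nonzero point lie in a common $Y$. They therefore all have the same nonzero label, which we have excluded.
\end{proof}

\subsection{Separations}
The next statement is an analogue of Dirac's theorem \cite{Dir} that minimal separators of chordal graphs are cliques.

\begin{proposition}\label{sep}
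Let $S$ be an exact set that spans $E$, and let $(F_1,F_2)$ be a separation for which $G\coloneqq F_1\cap F_2$ has minimum dimension. Then each $F_i$ is spanned by $S\cap F_i$, and $G\subseteq S$.
\end{proposition}
\begin{proof}
The two sides of any separation sum to $E$. So replacing $F_i$ by a smaller span $\langle S\cap F_i\rangle$ would lower $\dim G$, which proves the first claim.

We prove the second claim by induction on $\dim E$. Let $e\in S\cap G$ be nonzero. Separations of $S/e$ pull back to separations of $S$, so the image of $(F_1,F_2)$ is a minimum separation of $S/e$. By induction, $A_e\cap G=\emptyset$. It follows that $Z\coloneqq(A\cap G)\cup\{0\}$ is closed under addition.

Suppose that $Z\ne\{0\}$. Lemma \ref{obs}(i), with $U_i=F_i$, gives $Z\ne G$. Lemma \ref{obs}(ii) then gives $\dim Z=1$. Thus
\[
S\cap G=G\setminus\{a\},\qquad\dim G\ge2.
\]
We will find subspaces $U_i\subseteq F_i$, spanned by elements of $S$, with $U_i\cap G=\{0,a\}$. Then $(U_1+U_2)\cap F_i=U_i$ and $U_1\cap U_2=\{0,a\}$, contrary to Lemma \ref{obs}(i). By symmetry it suffices to find $U_1$.

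Note that $F_1\ne G$. For a subspace $F$ with $G\subsetneq F\subseteq F_1$, call a separation $(X,Y)$ of $S\cap F$ in $F$ \emph{small} if $G\subseteq Y$ and $\dim(X\cap Y)<\dim G$. The set $S\cap F_1$ has no small separation. Otherwise $(X,Y+F_2)$ would be a separation of $S$ with intersection $X\cap Y$.

\emph{Suppose that $G=\{0,u,v,a\}$ has dimension two.} If $u$ and $v$ lie in a common minimal linearly dependent subset of $S\cap F_1$, let $U_1$ be spanned by its other elements. Then $a=u+v\in U_1$ and $u,v\notin U_1$, as required. Otherwise $u$ and $v$ lie in different connected components of the vector matroid on $S\cap F_1$. So $F_1=X\oplus X'$ with $S\cap F_1\subseteq X\cup X'$, $u\in X$ and $v\in X'$. By symmetry assume $\dim X\ge2$. Then $(X,X'+\langle u\rangle)$ is a small separation, which is impossible.

\emph{Suppose that $\dim G\ge3$.} We prove the following by induction on $\dim F$. If $G\subsetneq F\subseteq F_1$ and $S\cap F$ spans $F$, then either $S\cap F$ has a small separation, or $b,b+a\in S$ for some $b\in F\setminus G$. For $F=F_1$ this yields $U_1=\langle b,b+a\rangle$.

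If $S\cap F$ is round, it is basic by Proposition \ref{round}. It is not of the form (B2). For in that case $A\cap G=\{a\}$ would force $G\cap\ker\pi=\{0\}$. Then $\pi(G)$ would meet both factors of $\Z_2^2\times\Z_2^2$ nontrivially, giving two points of $A\cap G$. So $A\cap F$ has density at most $1/8$ in $F$. At least three quarters of the $b\in F$ then satisfy $b,b+a\in S$, and one of them is outside $G$.

If $S\cap F$ is not round, take a minimum separation $(X,Y)$ of it. As $\dim F<\dim E$, we have $X\cap Y\subseteq S$, and $S\cap Y$ spans $Y$. The set $G\setminus\{a\}$ has density at least $7/8$ in $G$, so two proper subspaces of $G$ cannot cover it. We may thus assume $G\subseteq Y$. If $Y=G$, then $(X,Y)$ is small, since $a\notin X\cap Y$. Otherwise the inner induction applies to $Y$, and gives either a suitable $b$ or a small separation $(X',Y')$ of $S\cap Y$. The subspace $X\cap Y\subseteq S$ lies in $X'$ or in $Y'$. Adding $X$ to that side does not change its intersection with $Y$, so it gives a small separation of $S\cap F$.
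\end{proof}

\subsection{Completion of the proof and recognition}
\begin{proof}[Proof of Theorem \ref{main}, {\upshape(c)$\Rightarrow$(d)}]
Here we do not require $\bigcup_iI_i=[n]$. Put $L_i\coloneqq L(P_i)$, $S\coloneqq\bigcup_iL_i$ and $E\coloneqq\sum_iL_i=X\oplus\Z_2^I$, where $(I,X)$ is the join of $\cP$. We use induction on $\dim E$.

Suppose that $S$ is not round, and take $(F_1,F_2)$ as in Proposition \ref{sep}. Each $L_i$ lies in $F_1$ or $F_2$. Partition $\cP$ accordingly into two nonempty patterns with joins $P'$ and $P''$, and let $P_0\coloneqq P'\wedge P''$. Then $L(P_0)\subseteq F_1\cap F_2\subseteq S$. By Lemma \ref{minors}(i), $P_0$ lies below a member of $\cP$. Append $P_0$ to both parts. Each member of the second part meets $L(P')$ inside $L(P_0)$, so Lemma \ref{minors}(ii) with $F=L(P')$ shows that the first enlarged part is exact. The same holds for the second. Both are constructible by induction. Applying (G) and deleting the two copies of $P_0$ gives $\cP$.

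Suppose that $S$ is round, and hence basic. By Lemma \ref{minors}(i) and (R), we may assume that the $L_i$ are exactly its maximal subspaces. The form (B0) gives (E0). In the other two cases, fix $j\in I$, and let $\epsilon_j\in S$ be the $j$-th unit vector of the summand $\Z_2^I$. Each $L_i$ either contains $\epsilon_j$ or lies in the hyperplane of $E$ on which the corresponding coordinate vanishes. So the $L_i$ that miss $\epsilon_j$ do not span $E$.

This forces $\epsilon_j\in W$. Indeed, suppose that $\epsilon_j\notin W$. In case (B1), $p$ and $\epsilon_j$ are independent modulo $W$ and $\dim(E/W)\ge3$. So at least two hyperplanes contain $W$ and miss both $p$ and $\epsilon_j$, and they span $E$. In case (B2), the two rows of $\Delta$ that miss $\pi(\epsilon_j)$ give two maximal subspaces that span $E$.

Every maximal subspace contains $W$, so $I_i=I$ for all $i$. Passing to the quotient by $\{0\}\oplus\Z_2^I\subseteq W$ shows that $\cP$ is of kind (E1) or (E2).
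\end{proof}

\begin{proposition}\label{algo}
Given the sets $I_i$ and bases of the $V_i$, constructibility can be decided in time polynomial in $n$ and $N$.
\end{proposition}
\begin{proof}
Keep the notation above and delete redundant members. For each $i$, form the finest partition of the other members into classes whose spans are independent modulo $L_i$. This is a computation of connected components of a vector matroid.

Suppose that some class spans a subspace $F_1\ne E$, and let $F_2$ be the sum of all members outside this class. Then $F_2\ne E$ and $F_1\cap F_2\subseteq L_i$. As in the preceding proof, $\cP$ is constructible if and only if both parts are, after the meet of their joins is appended to each. We recurse on these parts, neither of which has more members than $\cP$.

Such a class exists whenever the family is exact and $S$ is not round. Indeed, take $(F_1,F_2)$ from Proposition \ref{sep}, with $F_1\cap F_2\subseteq L_i$ and, say, $L_i\subseteq F_2$. Then $F_1$ and $F_2$ are independent modulo $L_i$, so some class lies in $F_1$. If there is no such class, it thus suffices to test whether the $L_i$ are the maximal subspaces of a basic set. For (B0), there must be one member. For (B1), the members must be at least four hyperplanes whose defining functionals form an affine subspace. For (B2), there must be six members whose intersection has codimension four, and the rest of the test has constant size.

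To bound the recursion, mark in each subproblem a subspace $G$ of one of its members, initially $\{0\}$. At a split, a side containing $G$ keeps this mark, and the other is marked by $F_1\cap F_2$. The quantity $\dim E-\dim G$ is additive under splits, and it is positive for every subproblem that is split. So at most $2n$ subproblems are split at each depth, and the depth is at most $2n$.
\end{proof}

\section{An application to sums of generalized Rayleigh quotients}\label{sec:app}
Theorem \ref{main} allows arbitrary data on every member of a pattern. If some members carry the zero summand and only pass on information, Lemma \ref{orbit} can give convergence for further patterns. We illustrate this on the real form of the application in \cite{GWZ}:
\begin{equation}\label{srq}
\min_{\bx\in\RR^n}\ \sum_{i=1}^N\frac{\bx^\intercal A_i\bx}{\bx^\intercal B_i\bx}\quad\text{s.t.}\quad\|\bx\|^2=1,
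\end{equation}
where the $A_i$ are symmetric and the $B_i$ are positive definite.

Let $\Gamma$ be a graph on $[n]$, with $n\ge3$. We say that \eqref{srq} is \emph{supported on $\Gamma$} if, for each $i$, the nonzero off-diagonal entries of $A_i$ and $B_i$ have their indices in a clique $C_i$ of $\Gamma$ with at most three vertices. The diagonals may be dense. Let $V_C$ be the space of even-weight vectors in $\Z_2^C$. Give the $i$-th quotient the type $([n],V_{C_i})$, and add a summand $0/1$ of type $([n],V_C)$ for every three-element set $C\subseteq[n]$. Every summand carries the constraints $\pm(1-\|\bx\|^2)\ge0$.

\begin{theorem}\label{rayleigh}
With this pattern, $\rho_k\nearrow\rho$ for every problem \eqref{srq} supported on $\Gamma$ if and only if $\Gamma$ has no $K_5$ minor. In particular, convergence holds when $\Gamma$ is planar.
\end{theorem}
\begin{proof}
Write $\sigma_j=(-1)^{s_j}$, and let $\cC\coloneqq\sum_{|C|=3}\cC(V_C)$. This cone is generated by the triangle inequalities of the cut polytope. We use the theorem of Barahona and Mahjoub \cite{BM}, together with the fact that the semimetric polytope of $\Gamma$ is a projection of that of $K_n$ \cite[Section 27.3]{DL}. In dual form, it says that every nonnegative function $w_0+\sum_{uv\in\Gamma}w_{uv}\sigma_u\sigma_v$ lies in $\cC$ if and only if $\Gamma$ has no $K_5$ minor.

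Suppose that $\Gamma$ has no $K_5$ minor. For $c<\rho$, form the functions \eqref{penalty} with positive sum $f$. Those belonging to the added summands are even in every variable. Hence $s\mapsto f(s\cdot\bx)-\min_{\B}f$ has the above form for each $\bx$, and so it lies in $\cC$. By Lemma \ref{orbit}, the functions split. The proof of (d)$\Rightarrow$(a) now gives $\rho_k\ge c$ for large $k$.

Suppose that $\Gamma$ has a $K_5$ minor. Then there are $w(\sigma)=\sum_{uv\in\Gamma}w_{uv}\sigma_u\sigma_v$, with minimum $w_*$, and $\eta>0$ such that $w-w_*+2\eta\notin\cC$. Consider
\[
\sum_{uv\in\Gamma}\frac{nw_{uv}x_ux_v}{\|\bx\|^2}+\sum_{j=1}^n\frac{\lambda\|\bx\|^2}{\|\bx\|^2+x_j^2}.
\]
On the sphere, the second sum is at least $\kappa\coloneqq\lambda n^2/(n+1)$, with equality exactly on $\{\pm n^{-1/2}\}^n$. For large $\lambda$, we therefore have $\rho\ge\kappa+w_*-\eta$. Restricting a feasible solution of \eqref{ld} to these points gives $w+\kappa-c\in\cC$. Hence $\rho_k\le\kappa+w_*-2\eta$ for all $k$.
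\end{proof}

By \eqref{block}, every block of this hierarchy has size at most $4\binom{n+\lfloor k/2\rfloor}{\lfloor k/2\rfloor}$. For comparison, suppose that $\Gamma$ is connected and that every edge occurs in the data. The only nontrivial global sign symmetry is then $\bx\mapsto-\bx$, and the sphere constraint couples all variables. So the hierarchies of \cite{GWZ} contain a block of size at least $\binom{n+k-1}{k}$. The smaller blocks come at the price of $\binom n3$ additional certificates, and the bound at a given order may be weaker.

\begin{thebibliography}{99}
\bibitem{BG} F.~Barahona and M.~Gr\"otschel, \emph{On the cycle polytope of a binary matroid}, J. Combin. Theory Ser. B, 40 (1986), pp.~40--62.
\bibitem{BM} F.~Barahona and A.~R. Mahjoub, \emph{On the cut polytope}, Math. Program., 36 (1986), pp.~157--173.
\bibitem{BHL} F.~Bugarin, D.~Henrion, and J.~B. Lasserre, \emph{Minimizing the sum of many rational functions}, Math. Program. Comput., 8 (2016), pp.~83--111.
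\bibitem{DL} M.~M. Deza and M.~Laurent, \emph{Geometry of Cuts and Metrics}, Springer, 1997.
\bibitem{Dir} G.~A. Dirac, \emph{On rigid circuit graphs}, Abh. Math. Sem. Univ. Hamburg, 25 (1961), pp.~71--76.
\bibitem{DO} J.~D. Douthitt and J.~Oxley, \emph{Chordal matroids arising from generalized parallel connections}, Adv. in Appl. Math., 153 (2024).
\bibitem{GLPT} J.~Gouveia, M.~Laurent, P.~A. Parrilo, and R.~Thomas, \emph{A new semidefinite programming hierarchy for cycles in binary matroids and cuts in graphs}, Math. Program., 133 (2012), pp.~203--225.
\bibitem{GNS} D.~Grimm, T.~Netzer, and M.~Schweighofer, \emph{A note on the representation of positive polynomials with structured sparsity}, Arch. Math., 89 (2007), pp.~399--403.
\bibitem{GWZ} F.~Guo, J.~Wang, and J.~Zheng, \emph{Exploiting sign symmetries in minimizing sums of rational functions}, arXiv:2405.09419, 2024.
\bibitem{Las} J.~B. Lasserre, \emph{Convergent SDP-relaxations in polynomial optimization with sparsity}, SIAM J. Optim., 17 (2006), pp.~822--843.
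\bibitem{Put} M.~Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J., 42 (1993), pp.~969--984.
\bibitem{Sey} P.~D. Seymour, \emph{Matroids and multicommodity flows}, European J. Combin., 2 (1981), pp.~257--290.
\bibitem{STS} \emph{Symmetric term sparsity}, preprint, arXiv:2612.15291, 2026.
\bibitem{Vor} N.~N. Vorob'ev, \emph{Consistent families of measures and their extensions}, Theory Probab. Appl., 7 (1962), pp.~147--163.
\bibitem{TSSOS} J.~Wang, V.~Magron, and J.~B. Lasserre, \emph{TSSOS: A moment-SOS hierarchy that exploits term sparsity}, SIAM J. Optim., 31 (2021), pp.~30--58.
\bibitem{CSTSSOS} J.~Wang, V.~Magron, J.~B. Lasserre, and N.~H.~A. Mai, \emph{CS-TSSOS: Correlative and term sparsity for large-scale polynomial optimization}, ACM Trans. Math. Software, 48 (2022).
\end{thebibliography}

\end{document}
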